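# Exact LMI approximations for positive semidefinite forms over polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cone of forms of degree $m$ that are non-negative on a pointed polyhedral cone $D\subseteq\mathbb R^n$ has a standard sequence of semidefinite inner approximations. One multiplies a form by a power of a linear form $a^{\mathrm T}x$ that is positive on $D\setminus\{0\}$, and expresses the product through sums of squares and products of facet inequalities. We determine when some member of this sequence is already the whole cone.

Assume that $D$ has nonempty interior, $n\ge3$, and $m\ge2$. We show that this happens if and only if $m=2$ and the polytope $\{x\in D:a^{\mathrm T}x=1\}$ is a polygon or is affinely equivalent to a tetrahedron, a triangular prism, or a cube. For the prism and the cube, the least power that works is the first. In particular, the Schmüdgen relaxation of degree three is exact for every box-constrained quadratic program in three variables.

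## 1 Introduction

Sum-of-squares techniques replace intractable cones of non-negative polynomials by cones described through linear matrix inequalities (LMI). Parrilo [13] did this for copositive matrices. Zuluaga, Vera, and Peña [19] extended his construction to the cone $P_{n,m}(D)$ of forms of degree $m$ that are positive semidefinite (psd) over a pointed polyhedral cone $D\subseteq\mathbb R^n$. Their cones $K^0_{n,m}(D)\subseteq K^1_{n,m}(D)\subseteq\cdots$ are homogeneous versions of Schmüdgen's certificates [17], and they cover the interior of $P_{n,m}(D)$. For $D=\mathbb R^n_+$, the same authors list the pairs $(n,m)$ for which the first approximation is exact.

In this paper we ask for which $D$ and $m$ *some* approximation is exact, that is, $K^r_{n,m}(D)=P_{n,m}(D)$ for a single $r$. We answer this for all full-dimensional pointed polyhedral cones.

Over the orthant, the higher levels add no exact cases. This follows from the scaling arguments of Reznick [15] and of Dickinson, Dür, Gijben, and Hildebrand [8]. For instance, Schweighofer and Vargas [18] showed that every $5\times5$ copositive matrix lies in some level, but no level contains them all. Indeed, that cone has no LMI description at all [5]. Other polyhedral cones behave differently. Higher levels do add exact cases, and for $n=4$ the answer depends on the linear form used as a multiplier.

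The case of most interest in optimization is the cube. Anstreicher and Burer [1] proved that certificates of degree two suffice for quadratics on a square. On the cube they do not, even with the triangle inequalities added [1, 6], and further valid inequalities were found in [2]. An exact semidefinite formulation is available by triangulating the cube [1], but it does not bound the degree of certificates. Khajavirad [11] recently asked whether degree $d+1$ suffices for a class of problems over $[0,1]^d$ that contains all problems with $d=3$. We show that degree three suffices when $d=3$, and deduce an affirmative answer for the whole class.

Section 2 fixes notation and states the main result, Theorem 2. Section 3 treats polygons and the prism, and Section 4 treats the cube. Section 5 shows that there are no other exact cases. Section 6 gives the dual statement for cones of moments.

## 2 Preliminaries and main result

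### 2.1 Facet forms, certificates, exact levels

Throughout, $D\subseteq\mathbb R^n$ is a pointed polyhedral cone with nonempty interior, and $D^*$ is its dual. We write
$$D=\{x:\ell_i(x)\ge0,\ i=1,\dots,q\},$$
with one linear form $\ell_i$ for each facet. For $I\subseteq\{1,\dots,q\}$ put $\ell^I:=\prod_{i\in I}\ell_i$. Let $E_{n,m}(D)$ be the cone of forms
$$\sum_I\ell^I s_I,\tag{1}$$
where $s_I$ is a sum of squares (sos) that is homogeneous of degree $m-|I|$, or is zero. Fix $a\in\operatorname{int}D^*$ and define
$$K^r_{n,m}(D):=\{\theta:(a^{\mathrm T}x)^r\theta\in E_{n,m+r}(D)\}.$$

These are the cones of [19, Sec. 5]. There $a^{\mathrm T}x=\sum_i\ell_i(x)$, and every $a\in\operatorname{int}D^*$ arises this way after rescaling the $\ell_i$. By Farkas' lemma, redundant inequalities would not change $E_{n,m}(D)$.

The *base* of $D$ is the polytope $\mathcal D:=\{x\in D:a^{\mathrm T}x=1\}$. A form lies in $K^r_{n,m}(D)$ if and only if its restriction to the hyperplane $a^{\mathrm T}x=1$ can be written as in (1), with sos polynomials $s_I$ and every term of degree at most $m+r$. We call this a *certificate of degree $m+r$*.

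**Definition 1** The *exact level* $\rho$ is the least $r$ with $K^r_{n,m}(D)=P_{n,m}(D)$. If there is no such $r$, then $\rho=\infty$.

We use the following known results.

**Theorem 1**

(i) ([7], [19, Prop. 5]) *For $m\ge1$, $E_{n,m}(\mathbb R^n_+)=P_{n,m}(\mathbb R^n_+)$ if and only if $n\le2$, $m=1$, or $(n,m)\in\{(3,2),(4,2)\}$.*

(ii) ([8]) *If $A$ is a $5\times5$ copositive matrix with unit diagonal, then $(\sum_ix_i)\,x^{\mathrm T}Ax\in E_{5,3}(\mathbb R^5_+)$.*

(iii) ([16, Sec. 3]) *Every polynomial that is non-negative on a compact convex polygon has a certificate of some degree.*

If $n\le2$ or $m=1$, then $\rho=0$ by part (i) or by Farkas' lemma. Our main result covers the remaining cases. By a *prism* we mean a polytope affinely equivalent to the product of a triangle and a segment.

**Theorem 2** *Let $n\ge3$ and $m\ge2$. Then $\rho<\infty$ if and only if $m=2$ and $\mathcal D$ is a polygon, a tetrahedron, a prism, or a parallelepiped. Moreover, for $m=2$:*

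(i) *$\rho=0$ for triangles, quadrilaterals, and tetrahedra.*

(ii) *$\rho=1$ for prisms and parallelepipeds.*

(iii) *$\rho\ge1$ for polygons with $q\ge5$ sides, and $\rho\ge q/2-2$ for $q$-gons inscribed in a circle.*

**Proof.** Propositions 1, 2, and 4 give the upper bounds. Proposition 3 and Corollary 2 give the lower bounds. Propositions 5 and 7 show that $\rho=\infty$ in all other cases. □

We do not determine the value of $\rho$ for polygons with five or more sides.

### 2.2 Basic properties of the cones $E_{n,m}(D)$

**Lemma 1** *Let $\phi_k=\sum_I\big(\prod_{i\in I}\lambda_{i,k}\big)s_{I,k}$ be forms of degree $d$ with the $s_{I,k}$ sos forms, where $i$ ranges over a fixed finite set. Suppose that $\phi_k\to\phi$, and that each linear form $\lambda_{i,k}$ tends to a nonzero form that is non-negative on $D$. Then $\phi\in E_{n,d}(D)$. In particular, $E_{n,d}(D)$ and $K^r_{n,m}(D)$ are closed.*

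**Proof.** On a closed ball in $\operatorname{int}D$, the $\lambda_{i,k}$ eventually exceed a positive constant. Hence the $s_{I,k}$ are bounded there, and along a subsequence they converge to sos forms. By Farkas' lemma, the limits of the $\lambda_{i,k}$ are non-negative combinations of facet forms. □

**Lemma 2** *If $\ell_i\theta\in E_{n,d+1}(D)$, then $\theta\in E_{n,d}(D)$.*

**Proof.** Every term $\ell^I\psi^2$ in a representation of $\ell_i\theta$ vanishes on the $i$th facet. So either $i\in I$ or $\ell_i$ divides $\psi$. In both cases, division by $\ell_i$ leaves a term of the same kind. □

The next fact is a routine consequence of the S-lemma [14].

**Lemma 3** *If $\theta\in P_{n,2}(D)$ has at most one negative eigenvalue, then $\theta\in E_{n,2}(D)$.*

**Proof.** Write $\theta(x)=\|Zx\|^2-(w^{\mathrm T}x)^2$. The closed convex set $\{Z^{\mathrm T}p:\|p\|\le1\}-D^*$ has support function $\|Zx\|$ on $D$ and $+\infty$ elsewhere, so it contains $\pm w$. Thus
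$$w=Z^{\mathrm T}p-b,\qquad -w=Z^{\mathrm T}p'-b',$$
with $\|p\|,\|p'\|\le1$ and $b,b'\in D^*$.

If $b=0$ or $b'=0$, then $\theta$ is sos. Otherwise $\beta(x):=(b^{\mathrm T}x)(b'^{\mathrm T}x)$ is positive on $\operatorname{int}D$. Whenever both factors of $\beta(x)$ are non-negative we have $|w^{\mathrm T}x|\le\|Zx\|$. Since $\theta$ is even, $\beta(x)\ge0$ implies $\theta(x)\ge0$. By the S-lemma, $\theta-c\beta$ is sos for some $c\ge0$. □

## 3 Psd forms over polygons and prisms

The first proof uses the penalty device of [19, Prop. 8]. The statement for squares is in [1].

**Proposition 1** *Let $m=2$. If $\mathcal D$ is a triangle, a quadrilateral, or a tetrahedron, then $\rho=0$. If $\mathcal D$ is a prism, then $\rho\le1$.*

**Proof.** Simplices are covered by Theorem 1(i). In the other cases, the facet forms identify $D$ with $\{y\in\mathbb R^q_+:w(y)=0\}$ for a linear form $w$. By Lemma 1 it suffices to treat $\theta$ positive on $D\setminus\{0\}$. Let $\tilde\theta$ be any extension of $\theta$ to a quadratic form on $\mathbb R^q$. By compactness of the standard simplex, $\tilde\theta+cw^2$ is copositive for large $c$.

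For a quadrilateral, apply Theorem 1(i) to this form and restrict to $w=0$.

For a prism we may take $w=y_1+y_2+y_3-y_4-y_5$ and $a^{\mathrm T}x=\frac12\sum_iy_i$. Subtracting from $\tilde\theta$ the product of $w$ and a suitable linear form, we may assume that $\tilde\theta$ has zero diagonal. Then $c^{-1}\tilde\theta+w^2$ has unit diagonal and is copositive for large $c$. Apply Theorem 1(ii) and restrict to $w=0$. □

Theorem 1(iii) gives no uniform degree. We obtain one by applying it to only finitely many forms. The sign argument below appears in [10] for the orthant.

**Proposition 2** *If $m=2$ and $\mathcal D$ is a polygon, then $\rho<\infty$.*

**Proof.** Let $v_1,\dots,v_q$ be the vertices of $\mathcal D$, and put
$$\mathcal N:=\{x^{\mathrm T}Qx:Q=Q^{\mathrm T},\ v_i^{\mathrm T}Qv_j\ge0\text{ for all }i,j\}.$$
This is a polyhedral subcone of $P_{3,2}(D)$. Applying Theorem 1(iii) to its finitely many generators gives $\mathcal N\subseteq K^r_{3,2}(D)$ for some $r$.

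By Lemma 3, it remains to treat $\theta=x^{\mathrm T}Qx\in P_{3,2}(D)$ with at least two negative eigenvalues. Such a form is positive somewhere on $D$, so $Q=bb^{\mathrm T}-W^{\mathrm T}W$ is nonsingular, with $W$ of rank two. On $D$ we have $|b^{\mathrm T}x|\ge\|Wx\|$. Hence $b^{\mathrm T}x$ has no zero on the convex set $D\setminus\{0\}$, and we may assume it is positive there. The Cauchy–Schwarz inequality now gives $\theta\in\mathcal N$. □

**Proposition 3** *Let $m=2$ and let $\mathcal D$ be a $q$-gon. If $q\ge5$, then $\rho\ge1$. If $\mathcal D$ is inscribed in a circle, then $\rho\ge q/2-2$.*

**Proof.** Let $q\ge5$, and let $\ell_i$ vanish at the consecutive vertices $v_i,v_{i+1}$. Let $\lambda$ be a linear form that vanishes at $v_1,v_4$ and is positive at $v_2,v_3$. The cone $D\cap\{\lambda\le0\}$ is generated by $v_4,\dots,v_q,v_1$. Checking these generators, we find $c>0$ such that on this cone
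$$-\lambda\le c\ell_1,\qquad-\lambda\le c\ell_3,\qquad\ell_2\le c(\ell_1+\ell_3).$$
Thus $\theta:=\ell_1\ell_3+\ell_2\lambda/(2c^2)$ is psd in $D$. It vanishes at $v_1,\dots,v_4$. No nonzero square of a linear form does so, and the only product $\ell_i\ell_j$ that does is $\ell_1\ell_3$. Hence $\theta\notin E_{3,2}(D)$.

For the second claim, let $\theta\in P_{3,2}(D)$ define the circle, and suppose that $\theta\in K^r_{3,2}(D)$ with $2(r+2)<q$. Every term $\ell^I\psi^2$ in a representation of $(a^{\mathrm T}x)^r\theta$ vanishes at $q$ points of the circle. By Bézout's theorem, $\theta$ divides $\psi$. Then $\theta^2$ divides $(a^{\mathrm T}x)^r\theta$, which is impossible. □

## 4 Psd forms over the cube

In this section $x,y,z$ are coordinates on $[0,1]^3$, and $\bar x:=1-x$, and so on. We name each facet by the function among $x,\bar x,y,\bar y,z,\bar z$ that vanishes on it. Let $P$ be the cone of polynomials of degree at most two that are non-negative on the cube. Let $K\subseteq P$ be the closed cone of those with a certificate of degree three.

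**Proposition 4** *$K=P$. Equivalently, $\rho\le1$ when $m=2$ and $\mathcal D$ is a parallelepiped.*

We first show that if there is a counterexample, then there is one that is determined by its zeros. We then go through the possible patterns of zeros.

### 4.1 Zeros of a counterexample

An edge of the cube is a *contact edge* of $f$ if $f$ has a zero in its relative interior.

**Lemma 4** *Let $f\in P\setminus K$. Then the coefficients of $x^2,y^2,z^2$ in $f$ are positive. All zeros of $f$ in the cube lie on edges, with at most one on each closed edge and at most two on each facet.*

*Write these coefficients as $\kappa_x^2,\kappa_y^2,\kappa_z^2$ with $\kappa_x,\kappa_y,\kappa_z>0$, and put $\kappa_{\bar x}:=\kappa_x$, etc. Let $g(u,v)$ be the restriction of $f$ to a facet, with coordinates $u,v$ chosen among $x,\bar x,y,\bar y,z,\bar z$.*

(A) *If $u=0$ and $v=0$ are contact edges, then*
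$$g=(t-\kappa_uu-\kappa_vv)^2+cuv,\qquad c>0,\quad0<t<\min(\kappa_u,\kappa_v).$$
*In particular, $\partial_u\partial_vg>0$.*

(B) *If $v=0$ and $v=1$ are contact edges, then*
$$g=(t+\alpha v-\kappa_uu)^2+cv\bar v,\qquad c>0,\quad t,\,t+\alpha\in(0,\kappa_u).$$
*In particular, $\kappa_v<\kappa_u$.*

(C) *If $v=1$ is a contact edge and $g(0,0)=0$, then $\partial_u\partial_vg<0$ and $\kappa_v<\kappa_u$.*

**Proof.** If $\gamma$ is the coefficient of $z^2$, then
$$f=\bar z\,f(x,y,0)+z\,f(x,y,1)-\gamma z\bar z.$$
For $\gamma\le0$, Proposition 1 applied to the square would give $f\in K$. So all three coefficients are positive, and each closed edge contains at most one zero.

If $f$ were non-negative on a whole plane, its homogenization would have at most one negative eigenvalue, and Lemma 3 would give $f\in K$. A local minimum of a quadratic is global. Hence $f$ has no zero in the interior of the cube or in the relative interior of a facet.

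By Proposition 1, $g$ is an sos polynomial plus a non-negative combination of products of two distinct functions among $u,\bar u,v,\bar v$. By the previous paragraph, some product has a positive coefficient. All zeros of $g$ in the square lie on the two corresponding sides, so there are at most two.

In (A) the only product that can occur is $uv$, and in (B) it is $v\bar v$. In both cases the sos part vanishes at two distinct points, so it is the square of an affine function. This gives the two formulas. In (B) we get $\kappa_v^2=\alpha^2-c<\kappa_u^2$.

In (C) we have $g(u,1)=(t-\kappa_uu)^2$ with $0<t<\kappa_u$. Since $g(0,0)=0$,
$$g=(tv-\kappa_uu)^2+\bar v(\mu u+\nu v),$$
where $\mu,\nu\ge0$ are the partial derivatives of $g$ at the origin. Hence $\partial_u\partial_vg=-2t\kappa_u-\mu<0$ and $\kappa_v^2=t^2-\nu<\kappa_u^2$. □

Given $f\in P\setminus K$, consider the following linear conditions on the ten-dimensional space of polynomials $h$ of degree at most two:
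$$\begin{aligned}h(p)&=0&&\text{for each zero $p$ of $f$ in the cube},\\ \partial_eh(p)&=0&&\text{for each contact edge $e$ and its zero $p$}.\end{aligned}\tag{2}$$
Here $\partial_e$ is the derivative along $e$. The polynomial $f$ satisfies (2).

**Lemma 5** *If $K\ne P$, then there is $f\in P\setminus K$ for which every solution of (2) is a multiple of $f$.*

**Proof.** The dual cone $P^*$ is the conic hull of the evaluations $\delta_p$ at points of the cube, and it has nonempty interior. Since $K$ is closed, $P^*\subsetneq K^*$. Therefore $U:=\partial P^*\cap\operatorname{int}K^*$ is a nonempty relatively open subset of $\partial P^*$, and it has dimension nine.

Each $\Lambda\in U$ annihilates some nonzero $f\in P$, and $f\notin K$ because $\Lambda\in\operatorname{int}K^*$. Moreover, $\Lambda$ is a non-negative combination of evaluations at zeros of $f$. By Lemma 4,
$$\Lambda=\sum_{v\in\mathcal V}\mu_v\delta_v+\sum_{e\in\mathcal E}\mu_e\delta_{p_e},\tag{3}$$
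where $\mathcal V$ is the set of vertices at which $f$ vanishes, $\mathcal E$ is the set of contact edges, and $p_e$ is the zero on $e$.

For each of the finitely many pairs $(\mathcal V,\mathcal E)$, the right side of (3) is a polynomial map of the weights and of the positions $p_e\in e$. By the semialgebraic Sard theorem [4], the points where its differential has rank at most eight are mapped into a set of dimension at most eight. So for some $\Lambda\in U$ the rank at (3) is at least nine. The image of the differential lies in the span of the functionals in (2), which proves the claim. □

### 4.2 Proof of Proposition 4

Suppose that $K\ne P$, and take $f$ as in Lemma 5. Let $N_v$ be the number of vertices at which $f$ vanishes, and $N_e$ the number of contact edges. Counting the conditions (2), and counting zeros facet by facet, gives
$$2N_e+N_v\ge9,\qquad2N_e+3N_v\le12.$$
Thus either $(N_v,N_e)=(1,4)$, or $N_v=0$ and $N_e\ge5$.

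Let $G$ be the graph on the six facets in which two facets are joined when they meet in a contact edge. Opposite facets are never joined, and all degrees are at most two.

**Case 1: $(N_v,N_e)=(1,4)$.** Assume $f(0,0,0)=0$. Then no two of $x,y,z$ are joined, and each has degree at most one. Let $j$ be the sum of their degrees. The degrees of $\bar x,\bar y,\bar z$ sum to $8-j\le6$, so $j\in\{2,3\}$.

The mixed derivative $\partial_x\partial_yf$ is constant. Hence (A) and (C) give the following rule:

$(*)$ If $z$ has degree one, then the set of neighbors of $\bar z$ is neither $\{x,y\}$ nor $\{\bar x,\bar y\}$.

Suppose $j=2$. After permuting coordinates, $G$ contains the path $\bar x,\bar z,\bar y$. By $(*)$ the facet $z$ is isolated, so the edges of $G$ form the path $y,\bar x,\bar z,\bar y,x$. The quadratic $xy\bar z+\bar x\bar yz\in K$ vanishes at the origin and on all four contact edges. By Lemma 5, $f$ is a positive multiple of it, a contradiction.

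Suppose $j=3$. After permuting coordinates, $\bar x$ is joined to $\bar y$ and to $z$. Then $y$ must be joined to $\bar z$, and by $(*)$, $x$ must be joined to $\bar y$. Applying (C) to the facets $z,x,y$ gives $\kappa_x<\kappa_y<\kappa_z<\kappa_x$, a contradiction.

In the remaining cases $G$ has at least five edges. So it contains a path through all six facets, or a cycle of length three, four, or five.

**Case 2: a path through all six facets.** The path spells a word in which each of three letters occurs twice, never consecutively. Up to renaming, these words are $xyxzyz$, $xyzxyz$, $xyzxzy$, $xyzyxz$, and $xyzyzx$. The third and fourth differ by reversal. Up to symmetries of the cube, this leaves four paths.

- *Path $x,y,\bar x,z,\bar y,\bar z$.* By (B), the facet $y$ gives $\kappa_x<\kappa_z$, while the facet $\bar y$ gives $\kappa_z<\kappa_x$.

- *Path $x,y,z,\bar x,\bar y,\bar z$.* A sixth edge of $G$ could only join the two ends. So the quadratic $x\bar yz+\bar xy\bar z\in K$ vanishes on every contact edge, and $f\in K$ by Lemma 5.

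- *Path $x,y,z,\bar x,\bar z,\bar y$.* By (A), the facet $z$ gives $\partial_x\partial_yf<0$, while the facet $\bar z$ gives $\partial_x\partial_yf>0$.

- *Path $x,y,z,\bar y,\bar z,\bar x$.* By (A), the facet $y$ gives $\partial_xf(0,0,1)=2\kappa_x(\kappa_z-t)+c>0$, and the facet $\bar z$ gives $\partial_x\partial_yf>0$. Hence $\partial_xf(x,1,1)>0$ for all $x\ge0$. But $y=z=1$ is a contact edge.

Each path leads to a contradiction.

**Case 3: a cycle of length three or four.** A quadratic is determined by its restrictions to the three coordinate planes. A cycle of length three may be taken to be $x,y,z$. Then (A) gives
$$f=(t-\kappa_xx-\kappa_yy-\kappa_zz)^2+c_1xy+c_2xz+c_3yz,\qquad c_1,c_2,c_3>0.$$
If the cycle has length four, the other two facets are joined, so they are not opposite. We may therefore take the cycle to be $x,y,\bar x,z$. Applying (A) to the facet $x$ and (B) to the facets $y,z$ gives
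$$f=(t+\alpha x-\kappa_yy-\kappa_zz)^2+c_1x\bar x+c_2yz,\qquad c_1,c_2>0,$$
where $t=\sqrt{f(0,0,0)}$ and $t+\alpha=\sqrt{f(1,0,0)}$. In both cases $f\in K$, a contradiction.

**Case 4: a cycle of length five.** This is the pattern of zeros of Hildebrand's extreme copositive matrices [9]. By symmetry, the cycle is $z,x,\bar y,\bar x,y$. By (A),
$$f(x,y,0)=(t-\kappa_xx-\kappa_yy)^2+cxy,\qquad c>0,\quad0<t<\min(\kappa_x,\kappa_y).$$
Put $\psi:=t-\kappa_xx-\kappa_yy+\kappa_zz$. The edges over $(x,y)=(1,0),(0,1),(1,1)$ are contact edges, so on each of them
$$f=\big(\kappa_zz-\sqrt{f(x,y,0)}\big)^2.$$
On the first two this equals $\psi^2$. The polynomial $f-\psi^2-cxy$ is $z$ times an affine function of $x,y$. Hence
$$f=\psi^2+cxy+\gamma z(1-x-y)$$
for some $\gamma$.

Let $b:=\kappa_x+\kappa_y-t>0$, and define $\eta>0$ by $(b+\eta)^2=b^2+c=f(1,1,0)$. Then $c=\eta^2+2b\eta$, and the edge over $(1,1)$ gives $\gamma=2\eta\kappa_z$. Using $\psi=-b+\kappa_x\bar x+\kappa_y\bar y+\kappa_zz$, we obtain the identity
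$$f=\bar x\,\psi^2+x(\psi-\eta y)^2+2\eta\kappa_x\,x\bar xy+(\eta^2+2\eta\kappa_y)\,xy\bar y+2\eta\kappa_z\,\bar x\bar yz.$$
This is a certificate of degree three, which is the final contradiction. □

### 4.3 Sparse quadratics over a box

The next result answers the question in [11], where components with at most two nodes are treated.

**Corollary 1** *Let $f(u)=u^{\mathrm T}Qu+b^{\mathrm T}u+c$, with $Q$ symmetric, be non-negative on $[0,1]^d$. Consider the graph on $V:=\{i:Q_{ii}>0\}$ that joins $i\ne j$ when $Q_{ij}\ne0$. If each of its connected components has at most three nodes, then $f$ has a certificate of degree $d+1$.*

**Proof.** Let $N$ be the complement of $V$. Multilinear interpolation gives
$$f=\sum_{v\in\{0,1\}^N}f(v,u_V)\prod_{i\in N}u_i^{v_i}\bar u_i^{\,1-v_i}-\sum_{i\in N}Q_{ii}u_i\bar u_i.$$
Each $f(v,\cdot)$ is a sum of quadratics in disjoint groups of at most three variables. By shifting constants, we can make each summand non-negative on its box. By Theorem 1(i) and Propositions 1 and 4, $f(v,\cdot)$ has a certificate of degree $|V|+1$. □

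## 5 Necessary conditions for exactness

### 5.1 Scaling

The following lemma adapts the scaling arguments of [8, 15].

**Lemma 6** *Let $D'\supseteq D$ be a pointed polyhedral cone, and let $T_t$, $t>0$, be linear automorphisms of $D'$. Suppose that each of the forms $\ell_i(T_tx)$ and $a^{\mathrm T}T_tx$, after multiplication by positive scalars, tends to a facet form of $D'$ as $t\to0$. If $\rho<\infty$, then $E_{n,m}(D')=P_{n,m}(D')$.*

**Proof.** Let $\theta\in P_{n,m}(D')$. Then $\theta\circ T_t^{-1}\in P_{n,m}(D)=K^\rho_{n,m}(D)$. Substitute $T_tx$ into its representation, rescale, and apply Lemma 1 to $D'$. We obtain $\lambda^\rho\theta\in E_{n,m+\rho}(D')$ for a facet form $\lambda$ of $D'$. Now apply Lemma 2 repeatedly. □

**Proposition 5** *If $n\ge3$, $m\ge2$, and $\rho<\infty$, then $m=2$ and $n\le4$.*

**Proof.** Take faces $D=F_0\supset F_1\supset\dots\supset F_n=\{0\}$ with $\dim F_k=n-k$. For each $k\ge1$, choose a facet form that vanishes on $F_k$ but not on $F_{k-1}$, and use it as the coordinate $x_k$. Then $D\subseteq\mathbb R^n_+$.

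Let $\sum_jc_jx_j$ be nonzero and non-negative on $D$, with last nonzero coefficient $c_k$. It equals $c_kx_k$ on $F_{k-1}$, so $c_k>0$. Hence Lemma 6 applies with $D'=\mathbb R^n_+$ and $T_t=\operatorname{diag}(t^{n-1},\dots,t,1)$. The claim follows from Theorem 1(i). □

### 5.2 An obstruction outside the domain

For $n=4$ there is a second obstruction, located where the line through an edge meets the plane of a facet. The proof compares orders of vanishing along a family of certificates of bounded degree, as is done for non-exposed faces in [12]. Here the comparison takes place at a point outside $D$.

**Proposition 6** *Let $n=4$, and let $v,w$ generate a two-dimensional face $e$ of $D$. Let $\ell$ be a facet form with $\ell(v),\ell(w)>0$, and put $\zeta:=\ell(w)v-\ell(v)w$. If a form $h$ of degree $d$ satisfies $h\theta\in E_{4,d+2}(D)$ for all $\theta\in P_{4,2}(D)$, then $h(\zeta)=0$.*

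**Proof.** Let $\ell_1,\ell_2$ define the two facets containing $e$, and let $\ell_3=\ell$. Fix $p$ in the relative interior of the facet $\ell_3=0$. Rescale so that $\ell_1(p)=\ell_2(p)$, and put $\tau:=\ell_2-\ell_1$.

The common kernel of $\ell_1,\ell_2,\ell_3$ is $\mathbb R\zeta$, which meets $D$ only at the origin. So $\ell_1+\ell_2+\ell_3$ is positive on $D\setminus\{0\}$. Perturbing half of this sum gives a linear form $\lambda$ with $\lambda(\zeta)\ne0$ and $0\le\lambda\le\ell_1+\ell_2+\ell_3$ on $D$. For $0<\epsilon\le1$ define
$$\theta_\epsilon:=\tau^2+\epsilon\lambda\tau+\epsilon^2\ell_1^2+\ell_1\ell_3.$$
This form is psd in $D$. That is clear where $\tau\ge0$. Where $\tau<0$ we have $|\tau|\le\ell_1$ and $\lambda\le2\ell_1+\ell_3$, so
$$\theta_\epsilon\ge(|\tau|-\epsilon\ell_1)^2+(1-\epsilon)\ell_1\ell_3\ge0.$$

Write $h\theta_\epsilon=\sum_I\ell^Is_{I,\epsilon}$ as in (1). Choose $u$ with $\ell_1(u)=\ell_3(u)=0$ and $\ell_2(u)=1$, and differentiate at $\zeta$ in the direction $u$. Terms with $1\in I$ or $3\in I$ vanish on the line $\zeta+\mathbb Ru$.

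If $1,2\notin I$, then $\ell^I$ is positive on the relative interior of $e$, where $\theta_\epsilon=0$. So $s_{I,\epsilon}$ vanishes on the span of $e$, which contains $\zeta$. Being sos, it also has zero gradient at $\zeta$. What remains is
$$\epsilon\,\lambda(\zeta)h(\zeta)=\sum_{2\in I,\ 1,3\notin I}\ell^{I\setminus\{2\}}(\zeta)\,s_{I,\epsilon}(\zeta).\tag{4}$$

The plane $\Pi:=\{\ell_3=\tau=0\}$ contains $p$ and $\zeta$, and $\theta_\epsilon=\epsilon^2\ell_1^2$ on $\Pi$. Let $B\subseteq\Pi$ be a closed disc around $p$ on which every $\ell_i$ with $i\ne3$ is positive. Then $0\le s_{I,\epsilon}\le C\epsilon^2$ on $B$ whenever $3\notin I$, with $C$ independent of $\epsilon$.

The maximum absolute value on $B$ is a norm on the forms of a given degree on $\Pi$. Hence $s_{I,\epsilon}(\zeta)=O(\epsilon^2)$ for these $I$. Dividing (4) by $\epsilon$ and letting $\epsilon\to0$ gives $h(\zeta)=0$. □

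Taking $h=1$ yields the following.

**Corollary 2** *If $n=4$ and some edge of $\mathcal D$ is disjoint from some facet, then $E_{4,2}(D)\ne P_{4,2}(D)$. This applies to prisms and parallelepipeds.*

**Proposition 7** *If $n=4$, $m=2$, and $\rho<\infty$, then $\mathcal D$ is a tetrahedron, a prism, or a parallelepiped.*

**Proof.** We first show that every vertex $v$ of $\mathcal D$ lies on exactly three facets. Choose coordinates with $v=(0,0,0,1)$ and $a^{\mathrm T}x=x_4$. The facet forms that vanish at $v$ define a pointed cone $C\subseteq\mathbb R^3$. Lemma 6, with $D'=C\times\mathbb R_+$ and $T_t=\operatorname{diag}(t,t,t,1)$, gives $E_{4,2}(D')=P_{4,2}(D')$. If $C$ had four or more facets, two adjacent extreme rays of $C$ would both miss one of them. This would contradict Corollary 2 for $D'$.

Next apply Proposition 6 with $h=(a^{\mathrm T}x)^{\rho+1}$. If a facet form $\ell$ is positive at both ends of an edge $[v,w]$ of $\mathcal D$, we obtain $0=a^{\mathrm T}\zeta=\ell(w)-\ell(v)$.

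Choose affine coordinates $u_1,u_2,u_3$ on $\mathcal D$ in which one vertex is the origin and its neighbors are the unit vectors. Three facets are given by $u_i\ge0$. Any other facet form, scaled to equal $1$ at the origin, equals $0$ or $1$ at each unit vector. So it is $1-\sum_{i\in S}u_i$ for a nonempty set $S\subseteq\{1,2,3\}$.

Each unit vector lies on exactly three facets, so these sets $S$ partition $\{1,2,3\}$. Partitions into one, two, and three blocks give a tetrahedron, a prism, and a cube, respectively. □

**Remark 1** The points $\zeta$ also occur in the theory of rational barycentric coordinates, whose denominators must vanish there. Baumbach and Winter [3] show that polynomial barycentric coordinates exist exactly on affine images of products of simplices. In dimension three, these are the polytopes of Proposition 7.

**Example 1 (Dependence on the multiplier)** Let $D=\{x\in\mathbb R^4:0\le x_i\le x_4,\ i=1,2,3\}$. If $a^{\mathrm T}x$ is a multiple of $x_4$, then $\rho=1$. For every other $a\in\operatorname{int}D^*$, the triangle inequality
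$$\theta=x_4^2-x_4(x_1+x_2+x_3)+x_1x_2+x_1x_3+x_2x_3\in P_{4,2}(D)$$
belongs to no cone $K^r_{4,2}(D)$.

By symmetry we may assume $a^{\mathrm T}\zeta\ne0$ for $\zeta=(0,0,1,0)$. The form $\theta$ vanishes on the faces $\{x_1=0,\ x_2=x_4\}$ and $\{x_2=0,\ x_1=x_4\}$, whose spans contain $\zeta$. Consider a term $\ell^Is_I$ in a representation of $(a^{\mathrm T}x)^r\theta$. Either $s_I$ vanishes on one of these spans, or $\ell^I$ has two factors that vanish at $\zeta$. In both cases the term has zero gradient at $\zeta$. But $(a^{\mathrm T}x)^r\theta$ has gradient $(a^{\mathrm T}\zeta)^r(1,1,0,-1)\ne0$ there.

## 6 Cones of moments

The dual of $P_{n,m}(D)$ is the cone of moments of order $m$ of finite measures on $\mathcal D$. We regard its elements as linear functionals on polynomials. Duality turns Theorem 2(ii) into an LMI description.

**Corollary 3** *Let $\mathcal D\subseteq\mathbb R^3$ be a prism or a parallelepiped, with facet inequalities $\ell_i\ge0$, and let $\xi:=(1,x,y,z)^{\mathrm T}$. A linear functional on the polynomials of degree at most two is represented by a finite measure on $\mathcal D$ if and only if it extends to a functional $\Lambda$ on the polynomials of degree at most three such that*
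$$\Lambda(\ell_i\,\xi\xi^{\mathrm T})\succeq0\ \text{ for all }i,\qquad\Lambda(\ell_i\ell_j\ell_k)\ge0\ \text{ for all }i<j<k.\tag{5}$$

**Proof.** The conditions (5) describe $E_{4,3}(D)^*$. By Theorem 2(ii) and Lemma 1, the cone of moments is the closure of the image of $E_{4,3}(D)^*$ under restriction to degree two.

This image is already closed. Indeed, the constant $1$ is a combination, with positive coefficients, of all products of three facet functions, and these products span the polynomials of degree at most three. So any $\Lambda\in E_{4,3}(D)^*$ with $\Lambda(1)=0$ is zero, and the kernel of the restriction map meets $E_{4,3}(D)^*$ only at the origin. □

For the cube, (5) uses ten auxiliary variables, six LMI of order four, and twenty linear inequalities.
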